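# ROBUST ESTIMATION IN MOVING AVERAGES: SIGN-CHANGING MINIMAX ψ-FUNCTIONS FOR SMALL CONTAMINATION

Claude

*Autonomous unpublished manuscript*

Huber's minimax variance problem is considered for ordinary M-estimators of location when the errors form a finite moving average whose coefficients have nonzero sum. The innovations are symmetric ε-contaminated normals, with no moment restriction. The minimax variance is found up to an error $o(\varepsilon\log(1/\varepsilon))$, without assuming small correlation. For coefficients $(\rho,1,\rho)$ with known $0<\rho<\frac12$, a ψ-function which is minimax to this order must change sign on the positive axis, at least about $\log_2(1/\rho)$ times. For small $\rho$, the best monotone and the best ordinary redescending functions have about nine and four times the minimax excess variance. It is also shown that, for every fixed ε, the minimax variance is discontinuous at $\rho=0$.

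*Key words and phrases.* Robust estimation, moving averages, innovation outliers, redescending M-estimators, asymptotic minimaxity.

## 1. Introduction and minimax asymptotic variance

In a moving average, one wild innovation spoils several observations, and it spoils them on different scales. This paper asks what that does to the minimax problem of Huber [5]. The model is

$$X_i=\theta+\sum_{j=0}^q a_jY_{i-j},\qquad \max_j|a_j|=1,\quad d=\sum a_j\ne0,\quad s^2=\sum a_j^2, \tag{1.1}$$

with $a_j=0$ for other $j$. The $Y_i$ are i.i.d., and their law $G$ lies in the class $\mathscr F_\varepsilon$ of all $(1-\varepsilon)\Phi+\varepsilon H$, where $H$ has a symmetric density. We call (1.1) the *$m$-neighbour model* if one coefficient is 1, exactly $m\ge2$ others equal $\rho$, where $0<|\rho|<1$, and the rest vanish.

Portnoy [12] studied the coefficients $(\rho,1,\rho)$. He showed that, up to $O(\rho^2)$, the minimax ψ is Huber's function with its tails tilted to a slope close to $-2\rho$. He cut the tail off where it reaches the axis, because observations of size $1/\rho$ are negligible when $EY^2$ is bounded, and his optimality theorem assumes such a bound. Huber's class has none. So what should ψ do after it reaches the axis?

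Portnoy [13] extended the first-order theory to longer moving averages and showed that it does not extend to second order. Gastwirth and Rubin [3] evaluated particular estimators under dependence, and Poor and Thomas [11] characterized the best ψ for one given noise law. Lee and Martin [8] compared ordinary M-estimators with estimators that use the time series structure. Minimax problems for other classes of dependent processes are treated in [10], [14] and [15]. To my knowledge, the minimax problem for ordinary M-estimators over all of $\mathscr F_\varepsilon$ has not been addressed.

Section 2 gives upper and lower bounds for the variance when ε is small. Section 3 shows that they match, and solves the $m$-neighbour model explicitly. For small positive $\rho$ the solution follows Portnoy's line through the axis and then oscillates on a geometric sequence of scales. Section 4 finds the cost of the usual shape restrictions, and of not knowing $\rho$. Section 5 fixes ε and shows that the minimax variance does not tend to Huber's value as $\rho\to0$. Thus the optimality theorem of [12] does not extend to the whole class, even to order zero. The appendix proves two Gaussian inequalities.

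Take $\theta=0$. For a stationary, finitely dependent sequence $\xi$, write $\sigma^2(\xi)=\sum_i\operatorname{Cov}(\xi_0,\xi_i)$, and write $\sigma(\xi,\xi')$ for the associated bilinear form. For odd Borel ψ put

$$V(\psi,G)=\frac{\sigma^2(\psi(X))}{\beta^2},\qquad \beta=\frac{d}{dx}E\psi(X_0+x)\Big|_{x=0}. \tag{1.2}$$

Set $V=\infty$ unless $\psi(X_0)\in L^2$ and $\beta$ exists and is nonzero. For the piecewise linear functions constructed below, with ε small and $G$ of bounded density, $V$ is the asymptotic variance of the root of $\sum\psi(X_i-t)=0$ nearest the median ([12], Theorem A.4). Define

$$\underline V(\varepsilon)=\sup_{G\in\mathscr F_\varepsilon}\inf_\psi V(\psi,G)\ \le\ \overline V(\varepsilon)=\inf_\psi\sup_{G\in\mathscr F_\varepsilon}V(\psi,G).$$

In $\underline V$ the function ψ may depend on $G$. Lower bounds for $\underline V$ therefore cover every estimator with an odd influence curve satisfying the usual normalization $\beta=1$, including adaptive ones.

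Let $\mathscr U$ be the set of odd, bounded, Lipschitz functions $u$ with $u(x)=x$ on $[-1,1]$. With $\|\cdot\|$ the supremum norm, put

$$Du(y)=\sum_j u(a_jy),\qquad \gamma=\inf_{u\in\mathscr U}\|Du\|. \tag{1.3}$$

Here $Du(y)$ is the total effect of an innovation of size $y$, so $\|Du\|$ is a gross-error sensitivity in the spirit of [4] and [9]. Since $Du(1)=d$, we have $\gamma\ge|d|$.

**THEOREM 1.1.** *In model (1.1), let $k=(2\log(1/\varepsilon))^{1/2}$. As $\varepsilon\to0$, both $\underline V(\varepsilon)$ and $\overline V(\varepsilon)$ equal*

$$d^2+(\gamma^2+o(1))\,s^2\varepsilon k^2. \tag{1.4}$$

A family $\psi_\varepsilon$ will be called *asymptotically minimax* if its maximum variance over $\mathscr F_\varepsilon$ has the form (1.4).

For $q=0$, (1.4) is Huber's value $V_H(\varepsilon)=1+(1+o(1))\varepsilon k^2$. When the filter is known and invertible, undoing it before estimating gives the value $d^2V_H(\varepsilon)$ ([12], Section 1). Using the original observations therefore multiplies the excess over $d^2$ by $s^2\gamma^2/d^2$ in the limit.

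## 2. The basic small-contamination bounds for the asymptotic variance

Let $Z_i\sim\mathcal N(0,1)$, $B_i\sim\text{Bernoulli}(\varepsilon)$, and identically distributed symmetric $U_i$ all be independent. Put $W_i=\sum a_jZ_{i-j}$. Throughout this section ε is small, and $c,C$ are positive constants depending only on $q$ and a lower bound for $|d|$. Note that $P\{|W_0|>sk\}\le e^{-k^2/2}=\varepsilon$.

**THEOREM 2.1.** *Let $u\in\mathscr U$ satisfy $|u|,|u'|\le M$, and let $\psi(x)=sk\,u(x/(sk))$. Then*

$$\sup_{G\in\mathscr F_\varepsilon}V(\psi,G)\le d^2+s^2\varepsilon k^2\|Du\|^2+O(\varepsilon k),$$

*where the bound on the error depends only on $M$ and $q$.*

PROOF. Write $Y_i=Z_i+B_i(U_i-Z_i)$ with $U_i\sim H$, and decompose

$$\psi(X_i)=W_i+T_i+e_i,\qquad T_i=\sum_jB_{i-j}\psi(a_jU_{i-j}).$$

The sequences $W$ and $T$ are independent, and $\sigma^2(W)=d^2$. Grouping the terms of $\sum T_i$ by innovation gives

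$$\sigma^2(T)=\varepsilon E(D\psi(U_0))^2\le s^2\varepsilon k^2\|Du\|^2.$$

To bound $e_0$, count how many of $B_{-q},\dots,B_0$ equal 1.

- If none does, $|e_0|\le(M+1)(|W_0|-sk)_+$.
- If exactly one does, $|e_0|\le(M+1)\sum_{j=0}^q|Z_{-j}|$.
- If two or more do, $|e_0|\le|W_0|+O(k)$.

Hence $Ee_0^2=O(\varepsilon+\varepsilon^2k^2)=O(\varepsilon)$. It follows that $\sigma^2(e)=O(\varepsilon)$ and $\sigma(T,e)=O(\varepsilon k)$.

Let $A$ be the event that $|W_0|>sk$ or one of these $B$'s equals 1. Then $e_0$ vanishes off $A$, and $EZ_{-j}^21_A=O(\varepsilon k^2)$. By the Schwarz inequality,

$$\sigma(W,e)=d\sum_{j=0}^q EZ_{-j}e_0=O(\varepsilon k).$$

Finally $\psi'(X_0)=1$ almost surely off $A$, so $\beta=E\psi'(X_0)=1+O(\varepsilon)$. ∎

For the lower bound, outliers are added to the normal innovations. Normal mixtures with a large atom at zero in the mixing law were used for a related problem by Bickel [1]. Given ψ, define

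$$\kappa=s(k-2\sqrt k),\qquad \lambda(x)=E\psi(W_0+x),\qquad \lambda^*(x)=\begin{cases}x,&|x|\le\kappa,\\ \lambda(x),&|x|>\kappa.\end{cases}$$

**THEOREM 2.2.** *Let $Q$ be any symmetric probability law, and let $G_Q=(1-\varepsilon)\Phi+\varepsilon\,\Phi*Q$. Let ψ be odd with $V(\psi,G_Q)=d^2+\Delta<\infty$, normalized so that $\beta=1$. Then each $\lambda^*(a_j\,\cdot)$ lies in $L^2(Q)$, and*

$$(\lambda'(0)-1)^2\le C\Delta, \tag{2.1}$$

$$\varepsilon\sum_j\int(\lambda-\lambda^*)^2(a_jy)\,Q(dy)\le Ce^{-k/2}\Delta, \tag{2.2}$$

$$\varepsilon\int(D\lambda^*)^2\,dQ\le(1+Ce^{-k/4})\Delta. \tag{2.3}$$

PROOF. Write $Y_i=Z_i+B_iU_i$ with $U_i\sim Q$. Restrict $E\psi^2(X_0)$ to the events of no outlier and of exactly one outlier. This shows that $E\psi^2(W_0)$ and $\int E\psi^2(W_0+a_jy)\,Q(dy)$ are finite. So $\lambda$ is finite and smooth, and the integrability assertion holds.

Differentiating the normal likelihood ratio gives $\beta=E\psi(X_i)W_i/s^2$. Regressing $Z_l$ on $W_i$ then gives $E\psi(X_i)Z_l=a_{i-l}$. Thus $R_i=\psi(X_i)-W_i$ is uncorrelated with every $Z_l$, and

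$$\Delta=\sigma^2(R).$$

We bound this quantity from below in two ways.

*Stretches without outliers.* Put $r(w)=\psi(w)-w$ and

$$\xi_i=r(W_i)\,1\{B_l=0\text{ for }i-2q\le l\le i+q\}.$$

If $|l|\le q$, then $R_l=r(W_l)$ on the event appearing in $\xi_0$. If $|l|>q$, then $r(W_0)$ is centered and independent of $(W_l,B,U)$. Therefore

$$\sigma(R,\xi)=(1-\varepsilon)^{3q+1}\sigma^2(r(W)),\qquad \sigma^2(\xi)\le(2q+1)Er^2(W_0).$$

The Schwarz inequality and Lemma A.1(i) give

$$Er^2(W_0)\le C\Delta. \tag{2.4}$$

Since $\lambda'(0)-1=Er(W_0)W_0/s^2$, this proves (2.1).

*Isolated outliers.* Write $U_l=\zeta_l|U_l|$ with independent fair signs $\zeta_l$. Call $l$ isolated if $B_l=1$ and $B_{l'}=0$ for $0<|l'-l|\le q$. Put

$$h_x(w)=\tfrac12\{\psi(w+x)-\psi(w-x)\},\qquad v(x)=\operatorname{Var}h_x(W_0),$$

so that $Eh_x(W_0)=\lambda(x)$. Condition on everything except the signs at isolated sites. Then $\sum_1^nR_i$ is an affine function of those signs. For $1\le l\le n-q$, the coefficient of $\zeta_l$ is $\sum_jh_{a_j|U_l|}(W_{l+j})$. Take the expected conditional variance, divide by $n$, and use Lemma A.1(ii):

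$$\begin{aligned}\Delta&\ge\varepsilon(1-\varepsilon)^{2q}\int E\Big(\sum_jh_{a_jy}(W_j)\Big)^2Q(dy)\\&\ge\varepsilon(1-\varepsilon)^{2q}\int\Big\{(D\lambda(y))^2+c\sum_jv(a_jy)\Big\}Q(dy).\end{aligned} \tag{2.5}$$

*Combining the bounds.* Let $|x|\le\kappa$ and $A=\{|W_0|\le s\sqrt k\}$, so that $P(A^c)\le e^{-k/2}$. On $A$ we have $|W_0\pm x|\le s(k-\sqrt k)$. In that range, the density of $W_0\pm x$ divided by that of $W_0$ is at most

$$\exp\{(k-\sqrt k)^2/2\}\le\varepsilon^{-1}e^{-k/2}.$$

Since $h_x(w)-x=\frac12\{r(w+x)-r(w-x)\}$, (2.4) gives

$$\big(E[h_x(W_0)\mid A]-x\big)^2\le Ce^{-k/2}\Delta/\varepsilon.$$

By the Schwarz inequality, $|E[h_x(W_0)\mid A]-\lambda(x)|\le\{v(x)P(A^c)\}^{1/2}/P(A)$. Hence

$$(\lambda(x)-x)^2\le Ce^{-k/2}\{\Delta/\varepsilon+v(x)\},\qquad |x|\le\kappa.$$

Integrating and using (2.5) yields (2.2). Then (2.3) follows from (2.2), (2.5) and the triangle inequality in $L^2(Q)$. ∎

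**COROLLARY 2.3.** *Suppose that, along a sequence $\varepsilon\to0$, odd functions $\psi_\varepsilon$ satisfy*

$$\sup_{G\in\mathscr F_\varepsilon}V(\psi_\varepsilon,G)\le d^2+(K^2+o(1))s^2\varepsilon k^2,\qquad K\ge 0.$$

*Normalize them so that $\lambda'(0)=1$, and put $u_\varepsilon(y)=\lambda^*(\kappa y)/\kappa$. Then:*

*(i) $\limsup\|Du_\varepsilon\|\le K$ and $u_\varepsilon(1+)\to1$.*

*(ii) On $(0,\infty)$, $u_\varepsilon$ has no more sign changes than $\psi_\varepsilon$.*

*(iii) If $\psi_\varepsilon$ is monotone, then $u_\varepsilon$ is nondecreasing on $(1,\infty)$.*

PROOF. The normalization is possible because $\Phi\in\mathscr F_\varepsilon$. Let $Q$ put equal mass at $\pm\kappa y$, let $\beta_y$ be the corresponding value of $\beta$, and apply Theorem 2.2 to $\psi_\varepsilon/\beta_y$. By (2.1), $\beta_y\to1$ uniformly in $y$. By (2.3), also uniformly in $y$,

$$\Big|\sum_{|a_jy|\le1}a_jy+\beta_y^{-1}\sum_{|a_jy|>1}u_\varepsilon(a_jy)\Big|\le K+o(1).$$

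The first sum is bounded by $q+1$, so $\|Du_\varepsilon\|\le K+o(1)$. Taking $y=1$ in (2.2) gives $\lambda(\kappa)/\kappa\to1$. This proves (i).

Convolution with a normal density does not increase the number of sign changes on the line ([6], Chapter 5). A nonzero odd function with $N$ changes on $(0,\infty)$ has $2N+1$ on the line, and $\lambda$ is positive just to the right of zero. This proves (ii). Convolution also preserves monotonicity, which gives (iii). ∎

## 3. Asymptotic minimaxity

The least favorable contamination comes from the problem dual to (1.3).

**LEMMA 3.1.** *There is a signed measure $\mu$ on $(0,\infty)$, of total variation one, such that $\int Du\,d\mu\ge\gamma$ whenever $u$ is odd and Borel, $u(x)=x$ on $[-1,1]$, and each $u(a_j\,\cdot)$ is $|\mu|$-integrable.*

PROOF. Fix a compactly supported $u_0\in\mathscr U$. Let $\mathscr E\subset C_0(0,\infty)$ consist of all $Dw$, where $w$ is odd and Lipschitz with compact support in $\{|x|>1\}$. Since $u_0+w\in\mathscr U$, the distance from $Du_0$ to $\mathscr E$ is at least $\gamma>0$. By the Hahn–Banach and Riesz theorems, some $\mu$ of norm one annihilates $\mathscr E$ and has $\int Du_0\,d\mu\ge\gamma$.

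Let $\mu_j$ be the image of $\mu$ under $y\mapsto|a_j|y$, and put $\nu=\sum_{a_j\ne0}(\operatorname{sgn}a_j)\mu_j$. For every $u$ in the statement, and for every $w$ above, the integral of its image under $D$ against $\mu$ equals its own integral against $\nu$. Hence $\nu$ vanishes on $(1,\infty)$, and $\int Du\,d\mu=\int_{(0,1]}x\,\nu(dx)=\int Du_0\,d\mu$. ∎

PROOF OF THEOREM 1.1. Let $Q$ be the law of $\pm\kappa T$, with $T\sim|\mu|$ and a fair sign. For any ψ with $V(\psi,G_Q)<\infty$, normalized as in Theorem 2.2, the lemma applies to $u(y)=\lambda^*(\kappa y)/\kappa$. Hence

$$\int(D\lambda^*)^2dQ=\kappa^2\int(Du)^2d|\mu|\ge\kappa^2\gamma^2.$$

Since $\kappa\sim sk$, (2.3) shows that $\underline V$ is at least (1.4). Theorem 2.1, with $\|Du\|$ arbitrarily close to $\gamma$, shows that $\overline V$ is at most (1.4). ∎

Now consider the $m$-neighbour model, where $Du(y)=u(y)+mu(\rho y)$. Put

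$$z_j=(-\rho)^{-j},\qquad w_j=(m-1)m^{-j}.$$

For odd $u$ and any $t$,

$$Du(tz_j)=u(tz_j)-mu(tz_{j-1}). \tag{3.1}$$

The weights $w_j$, $j\ge1$, sum to one. If $\sum w_j|u(tz_j)|<\infty$, then (3.1) telescopes:

$$\sum_{j\ge1}w_j\,Du(tz_j)=-(m-1)u(t). \tag{3.2}$$

Define

$$\gamma_\rho=\max\{|1+m\rho|,\ m-1\},\qquad b_0=1,\qquad b_j=(mb_{j-1}-\gamma_\rho)_+ .$$

Let $u_\rho$ be the odd, continuous, piecewise linear function with knots at $\pm|\rho|^{-j}$ and values $u_\rho(z_j)=b_j$, $j\ge0$.

**THEOREM 3.2.** *In the $m$-neighbour model with $1+m\rho\neq0$:*

*(i) $\gamma=\gamma_\rho$, and $sk\,u_\rho(x/(sk))$ is asymptotically minimax.*

*(ii) The lower bound (1.4) holds at the single law $G_Q$, where $Q$ puts mass $w_j/2$ at each of $\pm\kappa|\rho|^{-j}$, $j\ge1$, if $\gamma_\rho=m-1$, and mass $\frac12$ at each of $\pm\kappa$ otherwise.*

*(iii) For any $\rho_0<1/m$, the $o(1)$ in (1.4) is uniform over $0<|\rho|\le\rho_0$.*

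PROOF. Since $\gamma_\rho\ge m-1$, induction gives $0\le b_j\le1$, so $u_\rho\in\mathscr U$. The function $Du_\rho$ is piecewise linear with the same knots. At 1 it equals $1+m\rho$. At $z_j$, $j\ge1$, it equals $-\min\{\gamma_\rho,mb_{j-1}\}$, by (3.1). Hence $\|Du_\rho\|\le\gamma_\rho$.

Conversely, every $u\in\mathscr U$ has $Du(1)=1+m\rho$, and (3.2) with $t=1$ gives $\|Du\|\ge m-1$. With Theorem 2.1, this proves (i).

The same two identities, applied to $\lambda^*(\kappa y)/\kappa$, give $\int(D\lambda^*)^2dQ\ge\kappa^2\gamma_\rho^2$. Theorem 2.2 supplies the summability needed for (3.2), and (2.3) then proves (ii).

For (iii), note that $|d|\ge1-m\rho_0$ and that $M=2$ serves in Theorem 2.1. ∎

REMARK. For $m=2$, the first law in (ii) is of St. Petersburg type, with probability $2^{-j}$ on outliers of size $\kappa|\rho|^{-j}$. The extremal problem for the sequence $b_j$ is closely related to the reduced height of a linear polynomial [2].

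If $\rho<0$, then $b_j\equiv1$ and $u_\rho$ is Huber's function. If $m=2$ and $0<\rho<\frac12$, then

$$u_\rho(x)=1-2\rho(x-1),\qquad 1\le x\le1/\rho.$$

This is the limiting form of Portnoy's line, continued below the axis. For $\rho=.1$, the graph of $u_\rho$ joins the points

$$(0,0),\quad(1,1),\quad(10,-.8),\quad(100,.4),\quad(1000,0),$$

and is zero thereafter. The negative lobe lets a large observation offset the pull of the two neighbours it has displaced. A still larger outlier puts its two neighbours into that lobe, so a positive lobe is needed next. None of these lobes can be dispensed with.

**THEOREM 3.3.** *In the $m$-neighbour model with $\rho>0$, let $N=\infty$ if $\rho\le1-2/m$, and otherwise let*

$$N=\#\Big\{j\ge1:\ m^j<\frac{1+m\rho}{2-m+m\rho}\Big\}.$$

*If $\psi_\varepsilon$ is asymptotically minimax and has $N_\varepsilon$ sign changes on $(0,\infty)$, then $\liminf N_\varepsilon\ge N$. The function $u_\rho$ has exactly $N$. In particular, for $m=2$, $N$ is the number of $j\ge1$ with $2^j<1+1/(2\rho)$.*

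PROOF. If $\rho\le1-2/m$, then $\gamma=m-1$ and $b_j\equiv1$. Otherwise $\gamma=1+m\rho$ and

$$b_j=\frac{\{\gamma-m^j(\gamma-m+1)\}_+}{m-1}.$$

In both cases $N$ is the number of $j\ge1$ with $b_j>0$. Since $u_\rho(\rho^{-j})=(-1)^jb_j$, the assertion about $u_\rho$ follows.

By Corollary 2.3(i) and (3.1),

$$u_\varepsilon(z_j)\ge mu_\varepsilon(z_{j-1})-\gamma-o(1),\qquad u_\varepsilon(z_0)=1.$$

Induction gives $\liminf u_\varepsilon(z_j)\ge b_j>0$ for each finite $j\le N$. So $u_\varepsilon(\rho^{-j})$ eventually has sign $(-1)^j$, and Corollary 2.3(ii) applies. ∎

## 4. Comparing classes of estimators by maximum asymptotic variance

Say that a class of odd functions *has constant $K$* if the infimum over the class of the maximum variance is $d^2+(K^2+o(1))s^2\varepsilon k^2$ as $\varepsilon\to0$. Call ψ *sign-preserving* if $\psi\ge0$ on $(0,\infty)$. The usual redescending functions are sign-preserving.

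**THEOREM 4.1.** *In model (1.1), suppose all $a_j\ge0$ and exactly $p$ of them are positive. Put*

$$\gamma_+=\max_{0<t\le1}\ \frac1t\sum_{a_j\le t}a_j .$$

*The monotone functions have constant $p$, the sign-preserving functions have constant $\gamma_+$, and*

$$d\le\gamma\le\max\Big\{d,\ \frac{p}{p+1}\gamma_+\Big\}. \tag{4.1}$$

*Hence a sign-preserving asymptotically minimax family exists if and only if $\gamma_+=d$.*

PROOF. The lower bounds come from Corollary 2.3. For monotone $\psi_\varepsilon$ and large $y$, we have $Du_\varepsilon(y)\ge pu_\varepsilon(1+)\to p$. For sign-preserving $\psi_\varepsilon$, we have $u_\varepsilon\ge0$ on $(0,\infty)$, so $Du_\varepsilon(1/t)\ge t^{-1}\sum_{a_j\le t}a_j$.

The upper bounds come from Theorem 2.1. Huber's function has $\|Du\|=p$. Next let $u_\delta\in\mathscr U$ fall linearly to zero on $[1,1+\delta]$ and vanish beyond. For $y>0$,

$$0\le Du_\delta(y)\le y\sum_{a_jy\le1+\delta}a_j\le(1+\delta)\gamma_+,$$

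where $\gamma_+\ge d$ is used when $y<1+\delta$. Let $\delta\to0$.

For (4.1), let $w$ be odd and continuous, zero on $[0,1]$, linear on $[1,1+\delta]$, and equal to 1 beyond. Put $u=u_\delta-\gamma_+w/(p+1)$. For all $y>0$ we have $Du(y)\ge-p\gamma_+/(p+1)$. For $y\le1+\delta$ we have $Du(y)\le(1+\delta)d$. For $y\ge1+\delta$, since some $a_j=1$, we have $Du(y)\le(1+\delta)\gamma_+-\gamma_+/(p+1)$. Again let $\delta\to0$. ∎

For example, take a symmetric filter as in [12] and [13], with central coefficient 1, the others nonnegative, and $1<d<2$. Its smallest positive coefficient occurs at least twice, so $\gamma_+\ge2>d$. For every such filter, an asymptotically minimax ψ must eventually change sign on $(0,\infty)$.

The function $u_\rho$ depends on $\rho$. Suppose now that the coefficients are $(\rho,1,\rho)$, with $\rho$ known only to lie in a set $P$. Assume that the marginal scale $s$ of the uncontaminated observations is given. The criterion is the largest standardized excess variance,

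$$\mathscr R_P(\psi)=\sup_{\rho\in P}\ \sup_{G\in\mathscr F_\varepsilon}\ s^{-2}\{V(\psi(\cdot/s),G)-d^2\}.$$

**THEOREM 4.2.** *Let $0<\rho_0\le\frac14$. For $\tau\ge0$, define $u^{(\tau)}\in\mathscr U$ by*

$$u^{(\tau)}(x)=\max\{1-2\rho_0(x-1),\,-\tau\},\qquad x\ge1 .$$

*As $\varepsilon\to0$:*

*(i) For $P=[0,\rho_0]$, $\inf_\psi\mathscr R_P\sim\frac94\varepsilon k^2$, attained asymptotically by $ku^{(1/2)}(x/k)$.*

*(ii) For $P=[-\rho_0,\rho_0]$, $\inf_\psi\mathscr R_P\sim4\varepsilon k^2$, attained asymptotically by $ku^{(0)}(x/k)$.*

PROOF. Write $u=u^{(\tau)}$. For $x\ge0$ we have $-\tau\le u(x)\le\min\{x,1\}$. Let $y\ge0$ and $0\le\rho\le\rho_0$. Then $u(y)+2u(\rho y)$ is at most $1+2\rho_0$ before $y$ reaches the flat part of $u$, and at most $2-\tau$ on the flat part. It is always at least $-3\tau$. So $\|Du\|\le\frac32$ when $\tau=\frac12$, and $\|Du\|\le2$ when $\tau=0$. The second bound also holds for negative $\rho$, because $u^{(0)}$ is sign-preserving. Theorem 2.1 gives both upper bounds.

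Conversely, suppose that $\mathscr R_P(\psi_\varepsilon)\le(K^2+o(1))\varepsilon k^2$ along a sequence. Corollary 2.3 applies for each $\rho\in P$, and by the standardization it yields the same $u_\varepsilon$ for every $\rho$. Put $x_1=u_\varepsilon(\rho_0^{-1})$ and $x_2=u_\varepsilon(\rho_0^{-2})$.

In case (i), the choices $\rho=\rho_0$ and $\rho=\rho_0^2$ give, up to $o(1)$,

$$x_1+2\le K,\qquad x_2+2\le K,\qquad x_2+2x_1\ge-K.$$

Thus $3(K-2)\ge-K$, that is, $K\ge\frac32$. In case (ii), the choices $\rho=\pm\rho_0$ give $|x_1\pm2|\le K+o(1)$, so $K\ge2$. ∎

TABLE 1. *Minimax excess variance for coefficients $(\rho,1,\rho)$, in units of $s^2\varepsilon k^2$, as $\varepsilon\to0$ (with $0<\rho_0\le\frac14$).*

| knowledge of $\rho$ | class of ψ | excess | tail of an optimal ψ |
|---|---|---|---|
| known, $0<\rho<\frac12$ | monotone | $9$ | constant |
| known, $0<\rho<\frac12$ | sign-preserving | $4$ | descends to zero |
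| $-\rho_0\le\rho\le\rho_0$ | all | $4$ | descends to zero |
| $0\le\rho\le\rho_0$ | all | $9/4$ | descends to minus half its peak |
| known, $0<\rho<\frac12$ | all | $(1+2\rho)^2$ | oscillates |
| known, $-\frac12<\rho<0$ | all | $1$ | constant |

Three conclusions follow for small ε.

(1) Stopping Portnoy's line at the axis is minimax when the sign of the correlation is unknown. If the correlation is known to be nonnegative, the line should continue below the axis.

(2) The entries 9 and 4 do not shrink as $\rho\downarrow0$. A smaller $\rho$ only moves the damaging outliers farther out.

(3) For $0<\rho<\frac12$, the oscillating function has only $1+2\rho^2$ times the excess variance of the procedure which undoes the filter.

The entries are limits. The errors in our bounds decrease only like a power of $1/\log(1/\varepsilon)$, so the table should not be read as numerical values for moderate ε.

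## 5. Fixed contamination and vanishing correlation

We use the following facts from Huber [5]. Let $k_H=k_H(\varepsilon)$ solve

$$(1-\varepsilon)^{-1}=2\Phi(k_H)-1+2\phi(k_H)/k_H .$$

The least favorable density $g$ in $\mathscr F_\varepsilon$ has score $\ell=-g'/g$ equal to the identity clipped at $\pm k_H$. For independent observations, $\underline V=\overline V=V_H(\varepsilon)$, where

$$1/V_H(\varepsilon)=\int\ell^2g=(1-\varepsilon)(2\Phi(k_H)-1).$$

**THEOREM 5.1.** *In the $m$-neighbour model, for every $m\ge2$ and every $0<\varepsilon<1$,*

$$\liminf_{\rho\to0,\ \rho\ne0}\underline V(\varepsilon)>V_H(\varepsilon).$$

PROOF. We replace a small part of Huber's contamination by a smoothed St. Petersburg law.

*The law.* For small $\eta>0$, define $\varepsilon_1$ by $1-\varepsilon_1=(1-\varepsilon)e^\eta$. Put $V_0=V_H(\varepsilon)$, $V_1=V_H(\varepsilon_1)$ and $A=k_H(\varepsilon)V_0$. By the equation for $k_H$, the derivative of $2\Phi(k_H)-1$ with respect to $(1-\varepsilon)^{-1}$ is $-k_H^2$. Hence

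$$V_0-V_1=\eta(V_0+A^2)+o(\eta). \tag{5.1}$$

Choose $0<\delta<\min\{1,A\}$ so that

$$(A-\delta)^2+\tfrac32(1-\delta)^2V_0>A^2+V_0. \tag{5.2}$$

Let $T/b$ have density $30(t-1)^2(2-t)^2$ on $[1,2]$. This density has finite Fisher information $J^2$. Integration by parts gives, for every $C^1$ function $\chi$,

$$|E\chi'(T)|\le(J/b)\{E\chi^2(T)\}^{1/2}. \tag{5.3}$$

Fix $b$ so large that $J(A+\delta)/b\le\delta$ and, for Huber's density at level ε,

$$\Big|V_0\int\ell(y+x)g(y)\,dy-A\Big|\le\delta/2\qquad\text{for }x\ge b. \tag{5.4}$$

From now on, $g$, $\ell$ and $k_H$ refer to level $\varepsilon_1$. Let $Q$ be the mixture, with weights $w_j$, of the laws of $\pm T|\rho|^{-j}$, $j\ge1$, with fair signs. Let $Y_i=Y_i^\circ+N_i$, where $Y_i^\circ\sim g$ and $N_i$ is an independent compound Poisson variable with jump measure $\eta Q$. The law $G$ of $Y_i$ has a symmetric density and dominates $e^{-\eta}(1-\varepsilon_1)\Phi=(1-\varepsilon)\Phi$. So $G\in\mathscr F_\varepsilon$.

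*A variance inequality.* Let ψ be odd with $V(\psi,G)<\infty$ and $\beta=1$. In this proof, put $\lambda(x)=E\psi(X_0+x)$. The likelihood ratio $L_x(y)=g(y-x)/g(y)$ satisfies $|L_x-1|\le e^{k_H|x|}-1$. By dominated convergence, $\lambda$ is $C^1$ and

$$E\psi(X_i+x)\ell(Y_l^\circ)=a_{i-l}\lambda'(x). \tag{5.5}$$

Define

$$f(y)=\sum_{j=0}^qE[\psi(X_j)\mid Y_0^\circ=y],\qquad \xi_y=\sum_{j=0}^qE[\psi(X_j+a_jy)-\psi(X_j)\mid Y^\circ],$$

where $Y^\circ$ is the whole sequence. Let $S_n=\sum_1^n\psi(X_i)$. Projection on functions of single coordinates gives

$$\operatorname{Var}E(S_n\mid Y^\circ)\ge(n-q)Ef^2(Y_0^\circ).$$

A square-integrable function $F$ of a Poisson process $\Pi$ with intensity $\nu$ satisfies

$$\operatorname{Var}F\ge\int\{E[F(\Pi+\delta_z)-F(\Pi)]\}^2\,\nu(dz).$$

This is the first term of the Fock space identity in [7], Theorem 1.1. Applied conditionally on $Y^\circ$, it gives $E\operatorname{Var}(S_n\mid Y^\circ)\ge(n-q)\eta\int E\xi_y^2\,Q(dy)$.

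Now $E\xi_y=D\lambda(y)$, and (5.5) gives

$$E\xi_y\ell(Y^\circ_l)=\sum_ja_{j-l}(\lambda'(a_jy)-1).$$

The variables $1$ and $V_1^{1/2}\ell(Y_l^\circ)$ are orthonormal, so Bessel's inequality applies. Convolution with the coefficients multiplies $\ell^2$ norms by at least $1-m|\rho|$. Also $Ef(Y_0^\circ)\ell(Y_0^\circ)=d$ by (5.5), so $e=f-dV_1\ell$ is centered and orthogonal to $\ell$. Altogether, for $m|\rho|<1$,

$$\begin{aligned}V(\psi,G)\ge{}&d^2V_1+Ee^2(Y_0^\circ)+\eta\int(D\lambda)^2dQ\\&+\eta V_1(1-m|\rho|)^2\int\sum_j(\lambda'(a_jy)-1)^2\,Q(dy).\end{aligned} \tag{5.6}$$

*Behavior on $[b,2b]$.* Suppose the theorem is false. Then there is a sequence $\rho\to0$ along which, for each fixed small $\eta$, we can choose ψ with $V(\psi,G)\le V_0+o(1)$. By (5.1) and (5.6), $Ee^2(Y_0^\circ)\le C\eta$ for small $\rho$. Here $C$ may depend on ε, but not on $\eta$ or $\rho$.

Shifting $Y_0^\circ$ by $x$ shifts $X_j$ by $a_jx$. Therefore

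$$D\lambda(x)=Ef(Y_0^\circ+x)=dV_1E\ell(Y_0^\circ+x)+E\,e(Y_0^\circ)\{L_x(Y_0^\circ)-1\}. \tag{5.7}$$

The last term is at most $C\eta^{1/2}(e^{k_H|x|}-1)$ in absolute value. In particular, $|D\lambda(x)|\le C|x|$ for $|x|\le1$.

Iterate the identity $\lambda(x)=D\lambda(x)-m\lambda(\rho x)$. The remainder $m^j\lambda(\rho^jx)$ tends to zero, because $\lambda$ is differentiable at 0. This gives $|\lambda(x)|\le C|x|$ for $|x|\le1$, and so $\lambda=D\lambda+O(|\rho|)$ on $[b,2b]$.

As $\eta\to0$, the function $V_1E\ell(Y_0^\circ+x)$ converges uniformly to the corresponding function in (5.4). Thus (5.7) shows that, for every sufficiently small $\eta$ and then all sufficiently small $\rho$ in the sequence,

$$|\lambda(x)-A|\le\delta,\qquad b\le x\le2b. \tag{5.8}$$

*The two integrals in (5.6).* Let $n_0$ be the number of Poisson jumps in the innovation which enters $X_0$ with coefficient 1. Then

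$$\eta\int E|\psi(X_0+y)|\,Q(dy)=E\,n_0|\psi(X_0)|<\infty.$$

So $\lambda\in L^1(Q)$, and (3.2) may be applied to $\lambda$ with $t=T$ and averaged. With (5.8) and the Schwarz inequality,

$$\int(D\lambda)^2dQ\ge(m-1)^2(E\lambda(T))^2\ge(A-\delta)^2 .$$

Next, (5.3) and (5.8) give $|E\lambda'(T)|\le\delta$. For fixed $\eta$, (5.6) shows that $E(D\lambda(T/|\rho|))^2$ stays bounded as $\rho\to0$. Since $\lambda(T/|\rho|)=D\lambda(T/|\rho|)\mp m\lambda(T)$, so does $E\lambda^2(T/|\rho|)$. Applying (5.3) to $\chi(t)=\lambda(t/|\rho|)$ then gives $E\lambda'(T/|\rho|)\to0$.

Keep only the component of $Q$ with weight $w_1$, and note that $\lambda'$ is even. For small $\rho$,

$$\int\sum_j(\lambda'(a_jy)-1)^2Q(dy)\ge w_1(m+1)(1-\delta)^2\ge\tfrac32(1-\delta)^2 .$$

Letting $\rho\to0$ in (5.6), we obtain

$$V_0-V_1\ge\eta\{(A-\delta)^2+\tfrac32(1-\delta)^2V_1\}$$

for every sufficiently small $\eta$. This contradicts (5.1) and (5.2). ∎

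REMARK. The size of the jump, and the exact minimax ψ for fixed ε, are not determined here. By Theorem 3.2(iii), the upper and lower limits of the jump are both $\{(m-1)^2-1+o(1)\}\varepsilon k^2$ as $\varepsilon\to0$. So for $m\ge3$ the jump has the same order as Huber's entire excess variance. For $m=2$ it is positive but of smaller order.

## APPENDIX

**LEMMA A.1.** *There is $c>0$, depending only on $q$ and a lower bound for $|d|$, such that for all square-integrable $r(W_0)$ and $h_j(W_j)$:*

*(i) $\sigma^2(r(W))\ge c\operatorname{Var}r(W_0)$;*

*(ii) $\operatorname{Var}\sum_{j=0}^qh_j(W_j)\ge c\sum_{j=0}^q\operatorname{Var}h_j(W_j)$.*

PROOF. Let $\varrho_i=\operatorname{Corr}(W_0,W_i)$, and expand in normalized Hermite polynomials of $W_i/s$. Different degrees are uncorrelated, and in degree $n$ the covariance at lag $i$ is $\varrho_i^n$. It suffices to bound from below, uniformly in $n\ge1$, both $\sum_i\varrho_i^n$ and the least eigenvalue of $\Gamma_n=(\varrho_{i-j}^n)_{0\le i,j\le q}$.

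The filters with $\max|a_j|=1$ and $|d|\ge d_0$ form a compact set. For each of them, the spectral density of $W$ is continuous and positive almost everywhere. So $\Gamma_1$ is positive definite, and by compactness $\Gamma_1\ge cI$. For $n\ge2$, $\Gamma_n-cI$ is the entrywise product of $\Gamma_1-cI$ and $\Gamma_{n-1}$. It is nonnegative definite by Schur's theorem, which proves (ii).

For $n=1$, $\sum_i\varrho_i=d^2/s^2>0$. For $n\ge2$, $\sum_i\varrho_i^n$ is the value at zero of the $n$-fold convolution of the normalized spectral density, so it is positive. Each of these sums is continuous in the filter. Finally, $\Gamma_1\ge cI$ gives $|\varrho_i|\le1-c$ for $i\ne0$, so the sums tend to 1 uniformly as $n\to\infty$. Compactness now gives (i). ∎
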